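# Sharp convergence exponents of maximal-residual algorithms for split feasibility problems with two orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the self-adaptive maximal-residual algorithm for generalized split variational inclusions, without inertia or relaxation, when the constraints are two orthonormal families of linear equations linked by a unitary operator. Matching pursuit is treated alongside it. Suppose that the families have coherence at most $\mu$ and that the initial error is a combination of their normals with coefficients of $\ell^1$-norm at most $b$. We prove that the error after $n$ steps is at most $Cb\,n^{-1/2}(1+\mu n)^{1/2-\alpha}$, where $\alpha=0.182\ldots$ is Sil'nichenko's exponent. We also prove that $\alpha$ cannot be increased for any $\mu>0$, even for two orthonormal bases and an initial error with $O(1/\mu)$ terms. Thus two arbitrarily incoherent bases have the same worst-case exponent as general dictionaries. For pairs of orthonormal bases of $\mathbb R^N$ with coherence at most $5\sqrt{\log N/N}$, the best exponent that is uniform in $N$ is exactly $(1+2\alpha)/4=0.341\ldots$.

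**Keywords:** split feasibility problem; maximal residual; self-adaptive step size; matching pursuit; coherence; convergence rate

**Mathematics Subject Classification:** 47J25, 41A25, 90C25

## 1. Introduction

All Hilbert spaces in this paper are real. We write $A:H_1\to H_2$ for a bounded linear operator and $P_C$ for the projection onto a closed convex set $C$.

The split feasibility problem of Censor and Elfving [1] asks for $u^*\in C$ with $Au^*\in Q$. Moudafi [2] replaced the two sets by zero sets of maximal monotone mappings. Allowing a family of mappings in each space gives the problem of finding $u^*$ with

$$0\in B_i(u^*)\ \text{ for all } i,\qquad 0\in D_j(Au^*)\ \text{ for all } j. \tag{1.1}$$

Yang and Zhao [3] studied (1.1) for countable families. For finite families, Chuasuk et al. [4] proposed to use only the most violated constraint of each family, with a step size that does not involve $\|A\|$.

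In 2025, Zhao, Dong and Huang [5] combined this rule with a subgradient step for an equilibrium problem. Take the zero bifunction on $H_1$, normal cones $B_i=N_{C_i}$ and $D_j=N_{Q_j}$, and the parameter $\delta_n=2$, which maximizes the decrease in their estimate (3.10). Their Algorithm 3.2 then reads

$$
\begin{cases}
w_n=(I-P_{C_{i_n}})u_n+A^*(I-P_{Q_{j_n}})Au_n,\\[1mm]
u_{n+1}=u_n-\dfrac{d(u_n,C_{i_n})^2+d(Au_n,Q_{j_n})^2}{\|w_n\|^2}\,w_n,
\end{cases}\tag{1.2}
$$

where $i_n$ and $j_n$ maximize the two distances.

The aims of [5] are strong convergence and speed, but no rate is given there. Any rate needs further hypotheses, because (1.2) contains alternating projections, which can fail to converge in norm [6]. We do not use the convergence theorem of [5]. Its passage from (3.30) to (3.31) discards the inner product of a weakly null sequence with a merely bounded one.

We consider the following linear case of (1.1). Let $A$ be unitary, and let $(e_i)$ and $(e'_j)$ be orthonormal families in $H_1$ and $H_2$. Find $u^*$ such that

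$$\langle u^*,e_i\rangle=c_i\ \text{ for all } i,\qquad \langle Au^*,e'_j\rangle=c'_j\ \text{ for all } j. \tag{1.3}$$

This is the recovery of a signal from samples in two domains, such as time and frequency. Put $f_j=A^*e'_j$. The number $\sup_{i,j}|\langle e_i,f_j\rangle|$ is the coherence of the two families [7].

If only the single most violated equation is used at each step, the errors $x_n=u_n-u^*$ are the residuals of matching pursuit [8] for the dictionary $(e_i)\cup(f_j)$. Borodin and Kopecká [9] developed this link between remotest projections and greedy approximation.

For a general dictionary and an initial error with summable coefficients, DeVore and Temlyakov [10] proved the rate $O(n^{-1/6})$ for matching pursuit. Sil'nichenko [11] improved it to $O(n^{-\alpha})$, where

$$
\alpha=\frac{\gamma_*}{2(2+\gamma_*)}=0.182\ldots,\qquad 
\vartheta=(1+\gamma_*)^{\frac1{2+\gamma_*}},\qquad 
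\gamma_*\left(\vartheta-1+\vartheta^{-1-\gamma_*}\right)=1. \tag{1.4}
$$

Here $1.15<\gamma_*<1.16$ and $1.27<\vartheta<1.28$. Building on Livshitz and Temlyakov [12], Klusowski and Siegel [13] proved that $\alpha$ cannot be increased. Their dictionary is not required to have any orthogonal structure, and it contains nearly parallel vectors.

The known results for structured problems are much better.

- Cyclic projections onto finitely many subspaces have the rate $O(n^{-1/2})$ on the sum of the orthogonal complements [9, 14].
- Matching pursuit has the rate $O(n^{-1/2})$ when the cumulative coherence of the dictionary is small [15]. See [16] for related estimates under small coherence.
- With coherence $\mu$, it converges exponentially from any combination of fewer than $(1+1/\mu)/2$ dictionary vectors [17].

These results do not determine the rate for two orthonormal bases, or the effect of small coherence beyond about $1/\mu$ steps. We settle both questions at the level of exponents, for (1.2) and for matching pursuit. Let $b$ bound the $\ell^1$-norm of the coefficients of $x_0$.

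1. With coherence at most $\mu$, we have $\|x_n\|\le Cb\,n^{-1/2}(1+\mu n)^{1/2-\alpha}$ (Theorem 3.1).
2. The dependence on both $n$ and $\mu$ is sharp, up to an arbitrarily small change of $\alpha$. The slow examples consist of two orthonormal bases and an initial error with $O(1/\mu)$ terms (Theorem 3.2 and Corollary 3.1).
3. For two orthonormal bases of $\mathbb R^N$ with coherence at most $5\sqrt{\log N/N}$, the best exponent uniform in $N$ is $(1+2\alpha)/4$ (Theorem 3.3).

Theorem 3.2 is the main result. From [12, 13] we take two ideas: prescribing a self-similar trajectory, and writing its starting point in terms of nearly dependent vectors. The difficulty here is that only inner products between the two families are at our disposal, and all of them must be small. We deal with this by using long stages, in which a block from each family repeatedly restores the residuals of the other block.

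## 2. Preliminaries

This section collects the tools used later.

**Definition 2.1.** Let $\mathcal E$ and $\mathcal F$ be orthonormal families in a Hilbert space. Their members are called *atoms*, and their *coherence* is $\sup\{|\langle e,f\rangle|:e\in\mathcal E,\ f\in\mathcal F\}$. The *correlation* of $x$ with an atom $g$ is $\langle x,g\rangle$. We put

$$\|x\|_{\mathcal E}=\max_{e\in\mathcal E}|\langle x,e\rangle|,\qquad \|x\|_{\mathcal F}=\max_{f\in\mathcal F}|\langle x,f\rangle|.$$

The maxima exist by Bessel's inequality.

**Definition 2.2.** An even function $\varphi:\mathbb R\to\mathbb R$ is *positive definite* if every matrix $(\varphi(u_i-u_j))$ is positive semidefinite.

We use three standard facts.

(i) A continuous, integrable, even function with nonnegative Fourier transform is positive definite. Products and convolutions of such functions are positive definite.

(ii) A symmetric, possibly infinite, matrix whose finite principal submatrices are positive semidefinite is the Gram matrix of a family of vectors in a Hilbert space.

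(iii) If $z$ is uniformly distributed on the unit sphere of a $d$-dimensional subspace, then $\mathbb P(|\langle z,y\rangle|>t\|y\|)\le 2e^{-dt^2/2}$ for every $y$.

The first lemma is a scale-invariant form of Sil'nichenko's estimate [11]. We include a proof because our directions are not normalized.

**Lemma 2.1.** Let $R$ be a seminorm on a Hilbert space, and let $x_{n+1}=x_n-t_ng_n$, where

$$|\langle y,g_n\rangle|\le R(y)\ \text{ for all }y,\qquad \langle x_n,g_n\rangle=R_n:=R(x_n)>0,\qquad t_n=R_n/\|g_n\|^2.$$

Suppose that $|\langle x_0,y\rangle|\le bR(y)$ for all $y$, and put $s_n=b+t_0+\dots+t_{n-1}$. Then, with an absolute constant $C$,

$$\|x_n\|^2\le s_nR_n,\qquad \|x_n\|^2s_n^{\gamma_*}\le C\|x_0\|^2b^{\gamma_*}.$$

**Proof.** Write $\gamma=\gamma_*$. For $k\le l$,

$$\|x_k\|^2=\langle x_k,x_l\rangle+\langle x_k,x_k-x_l\rangle\le s_kR_l+(s_l-s_k)R_k. \tag{2.1}$$

The case $k=l$ is the first assertion.

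Let $a(s)$ be the piecewise linear function with $a(s_k)=\|x_k\|^2$. Since $\|x_k\|^2-\|x_{k+1}\|^2=t_kR_k$, the function $r=-a'$ equals $R_k$ on $(s_k,s_{k+1})$. We may assume that $S:=s_n/\vartheta>b$, since otherwise the second assertion is immediate. By (2.1), for almost every $s\in[b,S]$,

$$a(s)\le s\,r(\vartheta s)+(\vartheta-1)s\,r(s).$$

Put $J=\int_b^Sr(s)s^\gamma\,ds$. Multiply by $\gamma s^{\gamma-1}$, integrate, and use (1.4):

$$
\begin{aligned}
a(S)S^\gamma-a(b)b^\gamma+J
&\le\gamma(\vartheta-1+\vartheta^{-1-\gamma})J+\gamma\vartheta^{-1-\gamma}\int_S^{\vartheta S}r(s)s^\gamma\,ds\\
&\le J+\frac\gamma\vartheta\,a(S)S^\gamma .
\end{aligned}
$$

The second assertion follows because $\gamma<\vartheta$ and $\|x_n\|^2\le a(S)$. ∎

**Lemma 2.2.** Let $\mathcal E,\mathcal F$ be countable orthonormal families with coherence at most $\mu>0$, and let $H$ be the closed span of their union. Suppose that each atom is orthogonal to all but finitely many atoms. Then $\mathcal E,\mathcal F$ extend to orthonormal bases of a separable space containing $H$, with coherence at most $\mu$, such that every added vector $g$ satisfies

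$$|\langle x,g\rangle|\le\tfrac12\max\{\|x\|_{\mathcal E},\|x\|_{\mathcal F}\}\qquad(x\in H).$$

**Proof.** The projections of the members of $\mathcal F$ onto $H\cap\mathcal E^\perp$ are finite combinations of atoms, and they span a dense subspace of it. The Gram–Schmidt process therefore gives an orthonormal basis $(v_k)$ of $H\cap\mathcal E^\perp$ consisting of finite combinations of atoms. Hence $|\langle x,v_k\rangle|\le C_k\max\{\|x\|_{\mathcal E},\|x\|_{\mathcal F}\}$ for some $C_k$.

Choose a power of two $L_k$ with $L_k^{-1/2}\le\min\{\mu,1/(2C_k)\}$, and adjoin $L_k-1$ new orthonormal directions $z_{k,i}$. Apply a normalized Hadamard matrix to $(v_k,z_{k,1},\dots,z_{k,L_k-1})$. Add the resulting $L_k$ vectors to $\mathcal E$, and add the $z_{k,i}$ to $\mathcal F$.

Do the same with the two original families interchanged, using further new directions. Both enlarged families are orthonormal bases. The required bounds hold because all Hadamard coefficients have modulus $L_k^{-1/2}$. ∎

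## 3. Main results

We work with the errors $x_n=u_n-u^*$ under the following assumptions.

(A1) The families $\mathcal E=(e_i)$ and $\mathcal F=(A^*e'_j)$ are orthonormal, with coherence at most $\mu\in(0,1]$.

(A2) Problem (1.3) has a solution $u^*$ such that $x_0=\sum_g c_g\,g$, where $g$ runs over the atoms and $\sum_g|c_g|\le b$.

Every pair of orthonormal families arises from a problem (1.3). Iteration (1.2) takes the following form.

**Algorithm 3.1.**

Step 1. Choose $e\in\mathcal E$ and $f\in\mathcal F$ with $|\langle x_n,e\rangle|=\|x_n\|_{\mathcal E}$ and $|\langle x_n,f\rangle|=\|x_n\|_{\mathcal F}$.

Step 2. Put

$$w_n=\langle x_n,e\rangle e+\langle x_n,f\rangle f,\qquad \xi_n=\frac{\|x_n\|_{\mathcal E}^2+\|x_n\|_{\mathcal F}^2}{\|w_n\|^2},\qquad x_{n+1}=x_n-\xi_nw_n .$$

Using one equation at a time gives matching pursuit.

**Algorithm 3.2.**

Step 1. Choose an atom $g$ that maximizes $|\langle x_n,g\rangle|$ over both families.

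Step 2. Put $x_{n+1}=x_n-\langle x_n,g\rangle g$.

If all correlations of $x_n$ vanish, then $x_n=0$ by (A2), and we set all later iterates equal to zero.

The first lemma of this section transfers lower bounds from Algorithm 3.2 to Algorithm 3.1.

**Lemma 3.1.** Suppose that Algorithm 3.2 generates $x_0,\dots,x_n$ in $H$, with a unique maximizing atom at each step. Consider in $H\oplus H$ the families

$$(\mathcal E\oplus0)\cup(0\oplus\mathcal F),\qquad(\mathcal F\oplus0)\cup(0\oplus\mathcal E).$$

They have the same coherence as $\mathcal E,\mathcal F$, and they are bases if $\mathcal E,\mathcal F$ are. For them, Algorithm 3.1 generates $(x_0,x_0),\dots,(x_n,x_n)$, with unique choices.

**Proof.** If $g$ is the maximizing atom at $x_k$, the two atoms chosen at $(x_k,x_k)$ are $(g,0)$ and $(0,g)$. They are orthogonal, so $\xi_k=1$. ∎

The next lemma provides the large-scale shape of a slow trajectory.

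**Lemma 3.2.** Let $\gamma>\gamma_*$. There is $c_0\in(1/2,1)$ with the following property. For every $\eta>0$ there are $\theta\in(1,1+\eta)$, $\delta\in(0,\eta)$ and a finitely supported even real sequence $(\kappa_k)_{k\in\mathbb Z}$ such that

$$\widehat\kappa(\omega):=\sum_k\kappa_ke^{ik\omega}>0\qquad(\omega\in\mathbb R),$$

and such that the numbers $p_k=\theta^{-k}\big(\theta^{-\gamma k/2}\kappa_k-\theta^{-\gamma(k+1)/2}\kappa_{k+1}\big)$ satisfy

$$|p_k|\le c_0\quad(k\in\mathbb Z),\qquad p_{-1}=\tfrac12,\qquad p_0=\tfrac12(1+\delta). \tag{3.1}$$

**Proof.** Put $\nu=1+\gamma_*/2$ and $y=\log\vartheta<1/4$. Define

$$
\varphi_*(u)=\begin{cases}(1+\gamma_*)e^{\gamma_*|u|/2}-\gamma_*e^{\nu|u|},&|u|\le y,\\ \gamma_*e^{-\nu|u|},&|u|\ge y.\end{cases}
$$

By (1.4), this function is $C^1$ at $\pm y$. Also $\varphi_*(0)=1$ and $\varphi_*'(0+)=-\gamma_*/2$. Taking the Fourier transform of the distribution $\nu^2\varphi_*-\varphi_*''$ gives

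$$(\nu^2+\omega^2)\widehat\varphi_*(\omega)=\gamma_*+2(1+\gamma_*)^2\int_0^ye^{\gamma_*u/2}\cos(\omega u)\,du .$$

Since $(\sin z)/z\ge-1/\pi$, the integral is at least

$$-\frac y\pi-\int_0^y(e^{\gamma_*u/2}-1)\,du>-0.1 .$$

As $2(1+\gamma_*)^2<10$ and $\gamma_*>1$, the function $\varphi_*$ is positive definite.

Let $F_*(v)=v^{-\gamma_*/2}\varphi_*(\log v)$. On the intervals $(0,1/\vartheta)$, $(1/\vartheta,1)$, $(1,\vartheta)$ and $(\vartheta,\infty)$, its derivative equals, respectively,

$$\gamma_*,\qquad\gamma_*(1+\gamma_*)v^{-2-\gamma_*}(1-v),\qquad-\gamma_*,\qquad-\gamma_*(1+\gamma_*)v^{-2-\gamma_*}.$$

The second expression decreases from $\gamma_*$ to $0$, and the fourth increases from $-\gamma_*$ to $0$. Thus $|F_*'|\le\gamma_*$. Together with $F_*(0+)=0$, this yields

$$|\varphi_*'(u)-\tfrac{\gamma_*}2\varphi_*(u)|\le\gamma_*e^{\nu u},\qquad|\varphi_*(u)|\le\gamma_*e^{\nu u}.$$

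Consequently $\varphi(u)=\varphi_*\big(\frac{2+\gamma}{2+\gamma_*}u\big)$ satisfies $|\varphi(u)|\le\gamma_*e^{(1+\gamma/2)u}$ and

$$|\varphi'(u)-\tfrac\gamma2\varphi(u)|\le Le^{(1+\gamma/2)u} \tag{3.2}$$

with $L=\gamma_*+\frac{2\gamma_*}{2+\gamma_*}(\gamma-\gamma_*)$. We have $L<\gamma$ because $\gamma_*<2$.

Let $\psi\ge0$ be a smooth, compactly supported, positive definite function with $\psi(0)=1$. Multiply $\varphi$ by $\psi(\varepsilon u)$, convolve with the probability density proportional to $\psi(u/\varepsilon)$, and divide by the value at $0$. These operations preserve positive definiteness. They increase the constant in (3.2) by an amount that tends to zero with $\varepsilon$.

We may therefore assume that $\varphi$ is smooth and compactly supported, with $\varphi(0)=1$, and that (3.2) holds with some $L<\gamma$. Then $F(v)=v^{-\gamma/2}\varphi(\log v)$ satisfies $|F'|\le L$ and $F'(1)=-\gamma/2$. Fix $c_0\in(L/\gamma,1)$.

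Take $\theta=e^h$ and $\kappa_k=\varphi(kh)$, and add $h^{3/2}$ to $\kappa_0$. Then $\widehat\kappa\ge h^{3/2}$. As $h\to0$,

$$\sup_k|p_k|\le Lh+O(h^{3/2}),\qquad p_0=\tfrac\gamma2h+h^{3/2}+O(h^2),\qquad p_{-1}=\tfrac\gamma2h-h^{3/2}+O(h^2).$$

Dividing $\kappa$ by $2p_{-1}$ and taking $h$ small proves the lemma. ∎

**Theorem 3.1.** Under (A1) and (A2), both Algorithm 3.1 and Algorithm 3.2 satisfy

$$\|x_n\|\le Cb\,n^{-1/2}(1+\mu n)^{1/2-\alpha}\qquad(n\ge1),$$

with an absolute constant $C$.

**Proof.** By scaling, let $b=1$. Put $R(x)=(\|x\|_{\mathcal E}^2+\|x\|_{\mathcal F}^2)^{1/2}$ for Algorithm 3.1, and $R(x)=\max\{\|x\|_{\mathcal E},\|x\|_{\mathcal F}\}$ for Algorithm 3.2.

Both iterations have the form in Lemma 2.1, with $g_n=w_n/R_n$ or with $g_n$ a signed atom. In either case $\|g_n\|^2\le2$, so $a_n=\|x_n\|^2$ satisfies

$$a_n-a_{n+1}\ge R_n^2/2. \tag{3.3}$$

Let $n_0\le\infty$ be the first index with $R_n<8\mu$. We claim that, for $n\le n_0$, the vector $x_n$ has coefficients $(c_g)$ of $\ell^1$-norm at most $1$.

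Suppose that this holds for some $n<n_0$. Then $8\mu\le R_n\le\sqrt2$. The step subtracts $\xi\langle x_n,g\rangle$ from $c_g$ for one or two atoms $g$, where $(1+\mu)^{-1}\le\xi\le(1-\mu)^{-1}$. In particular $|\xi-1|\le1/2$. Since $|c_g-\langle x_n,g\rangle|\le\mu$,

$$|c_g-\xi\langle x_n,g\rangle|-|c_g|\le-\tfrac12|\langle x_n,g\rangle|+2\mu .$$

The total change of the $\ell^1$-norm is at most $-R_n/2+4\mu\le0$. This proves the claim.

It follows that $a_n\le R_n$ for $n\le n_0$. If $n_0$ is finite, then $a_{n_0}\le8\mu$. Lemma 2.1, started at $x_{n_0}$, then gives numbers $s_n$ with $a_n\le s_nR_n$ and $a_ns_n^{\gamma_*}\le C\mu$ for $n\ge n_0$. Hence, for all $n$,

$$R_n\ge c\,a_n\min\{1,(a_n/\mu)^{1/\gamma_*}\}.$$

By (3.3), for $0<\varepsilon\le1$ at most $C\varepsilon^{-1}\max\{1,(\mu/\varepsilon)^{2/\gamma_*}\}$ indices satisfy $\varepsilon\le a_n<2\varepsilon$. Summing over dyadic intervals, and using $a_0\le1$, we get

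$$n\le Ca_n^{-1}\max\{1,(\mu/a_n)^{2/\gamma_*}\}.$$

Thus $a_n\le Cn^{-1}\max\{1,(\mu n)^{2/(2+\gamma_*)}\}$. Finally, $2/(2+\gamma_*)=1-2\alpha$. ∎

**Theorem 3.2.** For every $\beta\in(\alpha,1/2)$ there are $c>0$ and $M_0\in\mathbb N$ with the following property. Let $\mu\in(0,1]$ and $M=\max\{M_0,\lceil1/\mu\rceil\}$. There are two orthonormal bases of a separable Hilbert space with coherence at most $\mu$, and a nonzero combination $x_0$ of $2M$ atoms, for which every choice in Algorithm 3.2 is unique and

$$\|x_n\|\ge c\,b\,\sqrt\mu\,(1+\mu n)^{-\beta}\qquad(n\ge0). \tag{3.4}$$

Here $b$ is the $\ell^1$-norm of the coefficients of this combination. The same holds for Algorithm 3.1 with $4M$ atoms.

**Proof.** By Lemma 3.1, it suffices to treat Algorithm 3.2.

Define $\gamma>\gamma_*$ by $\beta=\gamma/(2\gamma+4)$, and take $c_0$ from Lemma 3.2. Fix $\eta>0$ sufficiently small in terms of $\gamma$ and $c_0$. Then fix $\theta,\delta,\kappa$ from that lemma, and an integer $P\ge3$ with $p_k=0$ for $|k|\ge P$.

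The construction has stages $j\ge j_0$. The integers $M_0$ and $j_0$ are chosen last, and we use these conventions:

- $o(1)$ tends to zero as $\min\{M_0,j_0\}\to\infty$, uniformly in $M\ge M_0$ and in all indices;
- constants in $O(\eta)$ depend only on $\gamma$;
- all other constants are independent of $M$ and of the stage.

Put

$$r_j=\theta^{-(\gamma+1)j},\qquad m_j=\lceil\theta^{(\gamma+2)j}\rceil,\qquad\rho=\theta^{-\gamma-1},\qquad\Lambda=\log\frac{1+\delta}\rho,\qquad K=\frac{1+\delta-\rho}\Lambda .$$

Both $1-\rho$ and $\Lambda$ are $O(\eta)$.

Stage $j$ has $2M$ atoms, labelled $(j,i)$ with $0\le i<2M$. Those with even $i$ form a block $I_j^0\subset\mathcal E$, and those with odd $i$ form a block $I_j^1\subset\mathcal F$. The stage consists of $2Mm_j$ steps, and its $k$th step, counted from $0$, will use the atom $(j,k\bmod 2M)$. We first prescribe the step lengths and the correlations, and then construct vectors that realize them.

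**Step 1. The step lengths.** Let

$$\chi_M(\zeta)=\frac1M\sum_{i=1}^Me^{-\zeta(2i-1)/(2M)},\qquad\chi(\zeta)=\int_0^1e^{-\zeta u}\,du .$$

Then $\chi_M\to\chi$ locally uniformly on $\mathbb C$.

By Hadamard's factorization theorem, $\zeta-1+e^{-\zeta}$ has infinitely many zeros. Fix a nonzero one, $\zeta_*$. Then $\chi(\zeta_*)=1$. This forces $\operatorname{Re}\zeta_*<0$, since $|\chi(\zeta)|<1$ whenever $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$. Moreover,

$$\int_0^1(1-u)e^{-\zeta_*u}\,du=\frac{\zeta_*-1+e^{-\zeta_*}}{\zeta_*^2}=0. \tag{3.5}$$

Put $q_j=1/\chi_M(-\Lambda/m_j)$. Then

$$1-q_j=(1+o(1))\frac{\Lambda}{2m_j}. \tag{3.6}$$

By Hurwitz's theorem, there is $\zeta_j=\zeta_*+o(1)$ with $q_j\chi_M(\zeta_j)=1$. Define

$$\tau_j(\sigma)=(1+d_j)e^{-\Lambda\sigma/m_j}-d_j\operatorname{Re}e^{\zeta_j\sigma},\qquad t_{j,k}=r_j\,\tau_j\Big(\frac k{2M}\Big)\quad(k\in\mathbb Z).$$

Here $d_j$ is determined by the linear equation $\tau_j(m_j-\frac1{4M})=\rho$, which gives $d_j=\delta+o(1)$.

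Both exponents in $\tau_j$ solve $q_j\chi_M(\zeta)=1$. Therefore

$$t_{j,k}=\frac{q_j}M\sum_{i=1}^Mt_{j,k-2i+1}. \tag{3.7}$$

The formula for $\tau_j$ gives $\tau_j(0)=1$ and

$$\tau_j=1+O(\eta),\quad\tau_j'=O(\eta)\qquad\text{on }[-1,m_j+1]. \tag{3.8}$$

The total variation of $\tau_j$ on this interval is bounded uniformly in $j$ and $M$. Since $\operatorname{Re}e^{\zeta_j\sigma}\le e^{\sigma\operatorname{Re}\zeta_j}$, there is $c_1>0$, independent of large $j_0$, such that

$$\tau_j(\sigma)\ge1-\frac{\Lambda\sigma}{m_j}+c_1\min\{\sigma,1\}\qquad(0\le\sigma\le m_j). \tag{3.9}$$

For large $j_0$, this shows that $\tau_j>\rho$ on $[0,\sqrt{m_j}]$. On $[\sqrt{m_j},m_j]$ we have $\tau_j'<0$, because the second term of $\tau_j$ and its derivative are exponentially small in $\sqrt{m_j}$. By the choice of $d_j$,

$$t_{j,0}=r_j,\qquad t_{j,2Mm_j}<r_{j+1}<t_{j,k}\quad(0\le k<2Mm_j). \tag{3.10}$$

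For an atom $g$ of stage $j$, let $T_g$ be the sum of the $m_j$ step lengths assigned to it. For a block $I$, put $T(I)=\sum_{g\in I}T_g$. Comparison with $\int_0^{m_j}\tau_j$ gives

$$T_g=(1+o(1))K\theta^j. \tag{3.11}$$

**Step 2. Correlations within a stage.** We define a symmetric matrix $G$, which will be the Gram matrix of the atoms. Put $G_{gg}=1$, and put $G_{gg'}=0$ for distinct atoms of the same family. For atoms of stage $j$ in different families, put $G_{gg'}=-q_j/M$. The remaining entries are defined in Step 3.

For $g=(j,i)$ and $0\le k\le2Mm_j$, let $k'$ be the largest integer less than $k$ with $k'\equiv i\pmod{2M}$. It may be negative. Set

$$V_g(k)=\frac{q_j}M\sum_{\substack{k'<l<k\\ l-i\text{ odd}}}t_{j,l}.$$

By (3.7), $V_g(k)=t_{j,k}$ when $i\equiv k\pmod{2M}$. Passing from $k$ to $k+1$ resets this value to zero, adds $q_jt_{j,k}/M$ to the values in the other block, and leaves the rest unchanged. This is exactly the effect of the prescribed step on correlations, given the entries of $G$ above.

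The other atoms of the stage satisfy

$$0\le V_g(k)<t_{j,k}\qquad(i\not\equiv k\bmod 2M). \tag{3.12}$$

Indeed, if $i-k$ is even, then $V_g(k)$ is a proper subsum of (3.7). If $i-k$ is odd, then $V_g(k)\le t_{j,k+1}-q_jt_{j,k}/M$, which is less than $t_{j,k}$ by (3.8).

At the two ends of the stage, that is, for $k=2M\sigma$ with $\sigma\in\{0,m_j\}$, a Riemann sum gives

$$\frac{V_g(k)}{r_j}=\int_0^{1-i/(2M)}\tau_j(\sigma-u)\,du+o(1)=1-\frac i{2M}+O(\eta). \tag{3.13}$$

The mean of this quantity over either block is $\int_0^1(1-u)\tau_j(\sigma-u)\,du+o(1)$. By (3.1) and (3.5), the block means of $V_g$ at the beginning and the end of the stage are therefore

$$r_j(p_0+o(1))\qquad\text{and}\qquad r_{j+1}(p_{-1}+o(1)). \tag{3.14}$$

**Step 3. Correlations between stages.** For each atom $g$ and each $l\ge j_0$, we prescribe its correlation $Y_g(l)$ at the beginning of stage $l$. If $g$ belongs to stage $j$, put

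$$Y_g(j)=V_g(0),\qquad Y_g(j+1)=V_g(2Mm_j).$$

To define the other values, let $Q_{jl}=\theta^{-\gamma(j+l)/2}\kappa_{j-l}$ and

$$Z_j(l)=MK\theta^jr_l\,p_{j-l}=MK(Q_{jl}-Q_{j+1,l}).$$

The numbers

$$W_{jl}:=Z_j(l)-Z_j(l+1)=MK(Q_{jl}-Q_{j+1,l}-Q_{j,l+1}+Q_{j+1,l+1}) \tag{3.15}$$

are symmetric in $j$ and $l$. For $\pi\in\{0,1\}$ and $l\in\{j,j+1\}$, define $\Delta_j^\pi(l)$ by

$$\sum_{g\in I_j^\pi}T_gY_g(l)=Z_j(l)+\Delta_j^\pi(l). \tag{3.16}$$

By (3.11) and (3.14), these errors are $o(1)M\theta^{-\gamma j}$. The same bound holds for the geometrically convergent sums

$$y_j^\pi=-\sum_{k>j}\big(\Delta_k^\pi(k+1)+\Delta_{k+1}^{1-\pi}(k+1)\big)\qquad(j\ge j_0-1).$$

Whenever the indices are at least $j_0$, put

$$\Delta_j^\pi(j+2)=y_j^\pi,\qquad\Delta_{j+2}^{1-\pi}(j+1)=-y_j^\pi .$$

Let all remaining $\Delta_j^\pi(l)$ be zero. For $l\notin\{j,j+1\}$, define $Y_g(l)$ to be constant on $I_j^\pi$ and to satisfy (3.16). Then

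$$|Y_g(l)|\le(c_0+o(1))r_l\quad(l\ne j,j+1),\qquad Y_g(l)=0\quad(|l-j|\ge P). \tag{3.17}$$

Write $U_g(l)=Y_g(l)-Y_g(l+1)$. Consider blocks $I=I_j^\pi$ and $I'=I_l^{1-\pi}$ with $j\ne l$. We claim that

$$\sum_{g\in I}T_gU_g(l)=\sum_{g'\in I'}T_{g'}U_{g'}(j)=:W. \tag{3.18}$$

We may assume that $l>j$. By the symmetry of (3.15), only the $\Delta$ terms need checking. For $l=j+1$, the claim reads

$$\Delta_j^\pi(j+1)-y_j^\pi=-y_{j-1}^\pi-\Delta_{j+1}^{1-\pi}(j+1),$$

which follows from the definition of $y_j^\pi$. For $l=j+2$, the $\Delta$ terms on both sides equal $y_j^\pi$. For $l>j+2$, they vanish. This proves (3.18), and it also shows that $W=W_{jl}+o(1)M\theta^{-\gamma j}$.

For $g\in I$ and $g'\in I'$, define

$$G_{gg'}=\frac{U_g(l)}{T(I')}+\frac{U_{g'}(j)}{T(I)}-\frac W{T(I)T(I')}. \tag{3.19}$$

This formula is symmetric in the two atoms. By (3.18),

$$\sum_{g'\in I'}T_{g'}G_{gg'}=U_g(l). \tag{3.20}$$

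Thus the steps of stage $l$ change the correlation of $g$ from $Y_g(l)$ to exactly $Y_g(l+1)$.

For atoms in distinct stages $j$ and $l$, we also have

$$|G_{gg'}|\le\frac C{Mm_j},\qquad G_{gg'}=0\quad\text{if }|j-l|>P. \tag{3.21}$$

Here and in Steps 4 and 5, the constants do not depend on $j_0$.

**Step 4. The matrix $G$ is positive definite.** Let $\mathbf 1_j$ be the indicator vector of stage $j$. We have

$$K^2\theta^{j+l}\,\mathbf 1_j^{\mathsf T}G\,\mathbf 1_l=2W_{jl}+o(1)M\theta^{-\gamma j}\qquad(|j-l|\le P). \tag{3.22}$$

For $j\ne l$, this follows from (3.11), (3.18), (3.20) and (3.21). For $j=l$, it follows from (3.6), because

$$\mathbf 1_j^{\mathsf T}G\,\mathbf 1_j=2M(1-q_j),\qquad 2W_{jj}=MK\theta^{-\gamma j}(1+\delta-\rho)=MK^2\Lambda\,\theta^{-\gamma j}.$$

By (3.15), the matrix $\theta^{\gamma(j+l)/2}W_{jl}/(MK)$ is a banded Toeplitz matrix with symbol

$$|1-\theta^{-\gamma/2}e^{i\omega}|^2\,\widehat\kappa(\omega).$$

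This symbol has a positive minimum. Since the bandwidth is fixed, the errors in (3.22) can be absorbed. Hence there is $c_2>0$ such that every finitely supported real sequence $(s_j)$ satisfies

$$\frac1{2M}\sum_{j,l}s_js_l\,\mathbf 1_j^{\mathsf T}G\,\mathbf 1_l\ge2c_2\sum_j\frac{s_j^2}{m_j}.$$

Decompose a finitely supported coefficient vector $v$, stage by stage, as $v_j=s_j\mathbf 1_j/\sqrt{2M}+v_j'$ with $v_j'\perp\mathbf 1_j$. The $j$th diagonal block of $G$ has $\mathbf 1_j$ as an eigenvector and is at least the identity on $\mathbf 1_j^\perp$. By (3.21), the other blocks in its row have operator norm at most $C/m_j$.

Young's inequality, applied to the mixed terms, now gives for large $j_0$

$$v^{\mathsf T}Gv\ge c_2\sum_j\frac{s_j^2}{m_j}+\sum_j\Big(1-\frac C{m_j}\Big)\|v_j'\|^2\ge c_2\sum_j\frac{\|v_j\|^2}{m_j}. \tag{3.23}$$

So $G$ is the Gram matrix of vectors with closed span $H_0$. They form two orthonormal families, whose coherence is at most $1/M$ by (3.21).

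By (3.23) and the Riesz representation theorem, any finitely supported array, with parts $y_j\in\mathbb R^{2M}$, is the array of correlations of a vector in $H_0$. The squared norm of this vector is at most $c_2^{-1}\sum_jm_j\|y_j\|^2$.

Choose $u\in H_0$ with correlations $0$ on $\mathcal E$ and $Y_g(j_0)$ on $\mathcal F$. Choose $u'\in H_0$ with correlations $Y_g(j_0)$ on $\mathcal E$ and $0$ on $\mathcal F$. Put

$$x_0=u+u'.$$

Define $(x_n)$ by subtracting the prescribed multiples $t_{j,k}$ of the prescribed atoms in order. By Steps 2 and 3, its correlations are the numbers $V_g(k)$ and $Y_g(l)$. In particular, each step is the orthogonal projection that annihilates the correlation with its atom.

**Step 5. The prescribed atom is the unique maximizer.** Let $x$ be the iterate before step $k$ of stage $j$, and put $\sigma=k/(2M)$. The other atoms of stage $j$ are excluded by (3.12).

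Let $g$ belong to a stage $l\ne j$, and put

$$\lambda=\frac{\int_0^\sigma\tau_j}{\int_0^{m_j}\tau_j}=(1+O(\eta))\frac\sigma{m_j}\in[0,1).$$

For an atom $g'$ of stage $j$, let $T_{g'}(k)$ be the part of $T_{g'}$ already subtracted. Then

$$\sum_{g'}|T_{g'}(k)-\lambda T_{g'}|\le CMr_j\min\{\sigma,1\}.$$

For $\sigma\ge1$, this follows from the bounded variation of $\tau_j$. For $\sigma<1$, both $\sum T_{g'}(k)$ and $\lambda\sum T_{g'}$ are at most $CMr_j\sigma$. Hence (3.20) and (3.21) give

$$\big|\langle x,g\rangle-(1-\lambda)Y_g(j)-\lambda Y_g(j+1)\big|\le\frac{Cr_j}{m_j}\min\{\sigma,1\}. \tag{3.24}$$

*Case 1: $|l-j|\ge2$.* By (3.10), (3.17) and (3.24),

$$|\langle x,g\rangle|\le(c_0+o(1))r_j<\rho r_j<t_{j,k}.$$

*Case 2: $l=j-1$.* By (3.10) and (3.12), $0\le Y_g(j)<r_j$. Therefore

$$\frac{|\langle x,g\rangle|}{r_j}<1-(1-c_0-o(1))\lambda+\frac C{m_j}\min\{\sigma,1\}.$$

Since $\Lambda=O(\eta)$ is small compared with $1-c_0$, the right side is at most $\tau_j(\sigma)$ by (3.9).

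*Case 3: $l=j+1$.* Here $0\le Y_g(j+1)\le r_{j+1}$. By (3.17) and (3.24),

$$\langle x,g\rangle\ge-(c_0+o(1))r_j>-t_{j,k}.$$

If $Y_g(j+1)\le\frac12(1+c_0)r_j$, the same estimates give $\langle x,g\rangle<\rho r_j<t_{j,k}$.

Suppose instead that $Y_g(j+1)>\frac12(1+c_0)r_j$. Then $U_g(j)\le-(\frac12(1-c_0)-o(1))r_j$. Let $I$ be the block containing $g$, and let $I'$ be the block of stage $j$ in the other family.

For $g'=(j,i)\in I'$, the last two terms of (3.19) equal the deviation of $U_{g'}(j+1)$ from its $T$-weighted mean over $I'$, divided by $T(I)$. Since $Y_{g'}(j+2)$ is constant on $I'$, this deviation is $r_j(\frac12-\frac i{2M}+O(\eta))$ by (3.13). Also $T(I)/T(I')=1+O(\eta)$. Consequently

$$G_{gg'}\le\frac{r_j}{T(I')}\left(-\frac{1-c_0}2+\frac12-\frac i{2M}+O(\eta)\right). \tag{3.25}$$

The remaining steps of stage $j$ that use $I'$ consist of a final part of one cycle, followed by complete cycles. If there are any such steps, the average of $\frac12-\frac i{2M}$ over them is at most $\frac1{2M}$. Their lengths are $r_j(1+O(\eta))$.

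By (3.25), for small $\eta$ the sum of (step length)$\,\times\,G_{gg'}$ over these steps is nonpositive. This sum equals $\langle x,g\rangle-Y_g(j+1)$. Thus

$$\langle x,g\rangle\le Y_g(j+1)\le r_{j+1}<t_{j,k}.$$

In all three cases $|\langle x,g\rangle|<t_{j,k}$, as required.

**Step 6. The starting point becomes sparse.** Fix $M_0$ and $j_0$ so that Steps 1–5 hold. From now on, all constants depend only on $\beta$.

Step 4 gives $\|u\|,\|u'\|\le C\sqrt M$. The sequence $(x_n)$ is bounded in $H_0$, and each of its correlations is eventually zero. Hence $x_n\rightharpoonup0$.

The vectors $u$ and $u'$ are orthogonal to all atoms of the stages $j\ge j_0+P$. So $\langle x_n,u\rangle$ and $\langle x_n,u'\rangle$ are constant from stage $j_0+P$ on, and are therefore zero from then on. Before that stage, their moduli are at most $CM$, while the step lengths exceed $r_{j_0+P}$.

Adjoin a unit vector $z\perp H_0$. Let $\bar u$ and $\bar u'$ be the normalizations of

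$$u+D\sqrt M\,z\qquad\text{and}\qquad u'-D\sqrt M\,z,$$

where $D\ge1$ is a large constant. Using $M-1$ further new directions, choose $M$ orthonormal vectors whose sum is $\sqrt M\,\bar u$, and add them to $\mathcal E$. Each of them is $M^{-1/2}\bar u$ plus a vector in the span of those directions. With another $M-1$ new directions, do the same for $\bar u'$ and $\mathcal F$.

Both families remain orthonormal. A new atom has inner product of modulus at most $1/M$ with each new atom of the other family, and at most $r_{j_0}/(DM)$ with each old one. So the coherence is still at most $1/M$.

The correlation of a new atom with $x_n$ has modulus at most $C/D$ before stage $j_0+P$, and is zero afterwards. For large $D$, the new atoms are never selected.

The vector $x_0$ is a combination of these $2M$ atoms, with

$$b=\sqrt M\big(\|u+D\sqrt Mz\|+\|u'-D\sqrt Mz\|\big)\le CM. \tag{3.26}$$

Each atom is orthogonal to all but finitely many others. Lemma 2.2 therefore completes both families to orthonormal bases of coherence at most $1/M$, without changing the run.

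**Step 7. The rate.** By Theorem 3.1, $x_n\to0$. Thus $\|x_n\|^2$ is the sum of the squares of all remaining step lengths. If iteration $n$ lies in stage $j$, then

$$\|x_n\|^2\asymp M\theta^{-\gamma j},\qquad1+n/M\asymp\theta^{(\gamma+2)j},\qquad\max_g|\langle x_n,g\rangle|\asymp r_j .$$

It follows that

$$\|x_n\|\asymp\sqrt M\,(1+n/M)^{-\beta},\qquad\max_g|\langle x_n,g\rangle|\ge\frac{c\,\|x_n\|}{\sqrt{M+n}}. \tag{3.27}$$

Since $M\asymp1/\mu$, estimates (3.26) and (3.27) give (3.4). ∎

Two orthonormal bases of $\mathbb R^N$ always have coherence at least $N^{-1/2}$. The next theorem treats pairs that are within a logarithmic factor of this minimum.

**Theorem 3.3.** For either algorithm, let $\mathcal R(n)$ be the supremum of $\|x_n\|/b$ over all $N\ge2$, all pairs of orthonormal bases of $\mathbb R^N$ with coherence at most $5\sqrt{\log N/N}$, and all runs satisfying (A2). For every $\beta\in(\alpha,1/2)$ and all sufficiently large $n$,

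$$c_\beta\,n^{-(1+2\beta)/4}\le\mathcal R(n)\le C\,n^{-(1+2\alpha)/4}(\log n)^{1/2-\alpha}.$$

In particular, $\mathcal R(n)=n^{-(1+2\alpha)/4+o(1)}$.

**Proof. Step 1. The upper bound.** Suppose first that $N\ge n/(2\log n)$. Then the coherence is at most $C(\log n)/\sqrt n$, and Theorem 3.1 gives the result.

Otherwise, use $\|x\|_{\mathcal E}^2\ge\|x\|^2/N$ in (3.3). This gives $\|x_n\|^2\le b^2e^{-n/(2N)}\le b^2/n$.

**Step 2. The lower bound.** Use the construction of Theorem 3.2 with $M=\lceil L\sqrt n\rceil$, where $L\ge1$ is a large constant depending on $\beta$. Keep only the $2M$ atoms that represent $x_0$ and the atoms used in the first $n$ steps.

There are $O(M\log M)$ such atoms, and their span contains $x_0,\dots,x_n$. Embed this span in $\mathbb R^N$, where $N=\lceil M^2\log M\rceil$. For large $n$, its dimension is at most $N/2$.

Complete the two families independently, each by a uniformly random orthonormal basis of its orthogonal complement. Put $t=3\sqrt{\log N/N}$, so that $1/M\le t\le C/M$. We require two properties of every added vector $g$:

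- its inner product with each vector of the other basis has modulus at most $t$;
- $|\langle x_k,g\rangle|\le t\|x_k\|$ for all $k\le n$.

These are at most $3N^2$ conditions. By fact (iii) of Section 2, conditioning on the other basis where necessary, each fails with probability at most $2N^{-9/4}$. For large $n$, some completion satisfies all of them.

By (3.27), the prescribed correlation at step $k\le n$ is at least $c\|x_k\|/\sqrt{M+n}$. This exceeds $t\|x_k\|$ once $L$, and then $n$, are large. Hence the first $n$ steps of Algorithm 3.2 are unchanged. By (3.26) and (3.27),

$$\frac{\|x_n\|}b\ge cM^{-1/2}(1+n/M)^{-\beta}\ge c_\beta\,n^{-1/4-\beta/2}.$$

For Algorithm 3.1, apply Lemma 3.1. The dimension becomes $2N$, and $t\le5\sqrt{\log(2N)/(2N)}$. ∎

Theorems 3.1 and 3.2 have the following consequences.

**Corollary 3.1.** For either algorithm, let $\mathcal R(n,\mu)$ be the supremum of $\|x_n\|/b$ under (A1) and (A2). For all $\beta\in(\alpha,1/2)$, $n\ge1$ and $\mu\in(0,1]$,

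$$c_\beta\,n^{-1/2}(1+\mu n)^{1/2-\beta}\le\mathcal R(n,\mu)\le C\,n^{-1/2}(1+\mu n)^{1/2-\alpha}.$$

**Proof.** Only the lower bound for $\mu n<1$ remains. Split $4n$ orthonormal vectors equally between the two families, and let $x_0$ be their sum. Then $b=4n$ and $\|x_n\|\ge\sqrt{2n}$. ∎

**Corollary 3.2.** For either algorithm and every $\mu\in(0,1]$, there are two orthonormal bases with coherence at most $\mu$, and one vector $x_0$ satisfying (A2), such that $\|x_n\|=n^{-\alpha+o(1)}$.

**Proof.** Take the orthogonal sum of the examples of Theorem 3.2 for a sequence $\beta_k\downarrow\alpha$. Scale their starting points so that the coefficient norms are summable and no step lengths in different summands coincide. The second requirement excludes only countably many scales for each summand.

Algorithm 3.2 then interleaves the individual runs, with unique choices. After $n$ steps, each summand has undergone at most $n$ steps. Hence $\|x_n\|\ge c_kn^{-\beta_k}$ for every $k$. Theorem 3.1 gives the upper bound, and Lemma 3.1 covers Algorithm 3.1. ∎

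**Remark 3.1.**

(i) Theorem 3.2 strengthens the main theorem of [13] from general dictionaries to unions of two orthonormal bases of arbitrarily small coherence. The proof does not use that theorem.

(ii) Fix $\beta\in(\alpha,1/2)$ and let $\mu$ be small. By [17], matching pursuit converges exponentially from fewer than $(1+1/\mu)/2$ terms. By Theorem 3.2, $2\lceil1/\mu\rceil$ terms can already produce the rate $n^{-\beta}$. These two sparsity levels differ by a factor of about four.

(iii) Lemma 2.1 uses no orthogonality. Suppose that $C_i$ and $Q_j$ are finitely many closed affine subspaces, $A$ is bounded, and some solution $u^*$ satisfies

$$u_0-u^*\in\sum_iN_{C_i}(u^*)+A^*\sum_jN_{Q_j}(Au^*).$$

The lemma applies to (1.2) with

$$R(x)^2=\max_id(u^*+x,C_i)^2+\max_jd(Au^*+Ax,Q_j)^2,\qquad\|g_n\|^2\le1+\|A\|^2 .$$

The counting argument in Theorem 3.1 then gives $\|u_n-u^*\|=O(n^{-\alpha})$. Thus general affine constraints cannot produce a worse exponent than two orthonormal bases do.

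**Example 3.1.** Let $N\ge2$, and let $A$ be the normalized Walsh–Hadamard matrix or the orthonormal discrete cosine matrix of order $N$. Take all coordinate constraints in both spaces. The coherence is at most $\sqrt{2/N}$. Under (A2), Theorem 3.3 gives

$$\|x_n\|\le Cb\,n^{-0.341}$$

for both algorithms, with $C$ independent of $N$. The general estimate of [11] gives the exponent $0.182\ldots$ for matching pursuit on these dictionaries.

## 4. Conclusions

We have determined the worst-case convergence exponents of the self-adaptive iteration (1.2) and of matching pursuit for two orthonormal families of linear equations, under the $\ell^1$ condition (A2). Coherence $\mu$ guarantees the rate $n^{-1/2}$ for about $1/\mu$ steps. After that, two orthonormal bases can force the exponent $0.182\ldots$ of a general dictionary. For bases of $\mathbb R^N$ with coherence at most $5\sqrt{\log N/N}$, the exponent uniform in $N$ is $0.341\ldots$.

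Our lower bounds lose an arbitrarily small power, and they are attained by specially constructed bases. We do not know whether the loss can be removed, or whether the particular transforms in Example 3.1 have a better rate. Inertial and relaxed versions of (1.2) are not covered here.
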